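# Are Equal Losses Interchangeable? Neural Collapse under Loss Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross entropy (CE), label smoothing (LS), focal loss (FL) and many other losses have the same minimizers in the unconstrained feature model, up to rotation and scale: the *Neural Collapse* (NC) solutions. We ask whether such losses can be exchanged during training, and show that in general they cannot. For any number of classes $K\ge3$ and any positive amount of smoothing, there is a periodic alternation between LS and high-temperature CE under which gradient flow fails to collapse from almost every initialization, although each loss alone has a benign landscape. The error does not vanish with width or training time. We reduce the question for general schedules to an explicit $3\times3$ linear system, and prove that a smooth, strictly convex, Lipschitz loss can be exchanged with CE at all temperatures if and only if it does not attain its infimum. At a common temperature, in contrast, CE, LS and (for small weight decay) FL can be switched arbitrarily: from a wide Gaussian initialization, all schedules simultaneously collapse at an exponential rate.

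## 1 Introduction

Deep classifiers trained on balanced data exhibit *Neural Collapse* [2]:

- **Variability collapse:** the features of each class coincide.
- **Simplex geometry:** the centered class means form a simplex equiangular tight frame (ETF).
- **Self-duality:** the classifier is aligned with these means.

NC is usually studied in the unconstrained feature model [3, 4]. There, Zhu et al. [5] proved that the CE objective has only NC minimizers and strict saddles. Zhou et al. [1] studied a family of *contrastive* losses containing CE, LS and FL, extended the landscape result to smooth convex losses, and concluded that the choice of loss is immaterial given enough width and training. Guo et al. [6] compared the local conditioning of CE and LS. Garrod, Keating and Thrampoulidis [7] proved convergence to NC for unregularized CE from Hadamard initialization.

All these results fix the loss. In practice, focal losses are cycled [8], smoothing is switched off [9], and temperatures are varied periodically [10]. If all losses lead to one geometry, one would expect a schedule to change only its scale.

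**Contributions.** We determine when this expectation is correct. Theorem 1 reduces it to the stability of three coupled quantities: the inequality of the class norms, the global feature mean, and the bias. Theorem 2 then gives:

> *At a common temperature and small weight decay, CE, LS and FL lead to NC under every schedule.*

This does not follow from their having the same minimizers and benign landscapes. Theorem 3 characterizes the convex Lipschitz losses that can be combined with CE at all temperatures, and LS is not among them:

> *Alternating LS with high-temperature CE can prevent NC from almost every initialization, at every width.*

The cause is the one respect in which the minimizers differ, their scale. For suitable losses, an arbitrarily small difference suffices (Theorem 4).

Switching between stable systems is a classical source of instability, and common Lyapunov functions are the standard way to exclude it [11]. In learning, periodic class weights cause instabilities at large step size [12], and periodic covariate shift can resonate with momentum [13]. Our instability needs neither a finite step size nor momentum. Its closest analogue is dispersal-induced growth in ecology [14]. To our knowledge, NC under loss schedules has not been analyzed before.

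## 2 The Problem Setup

There are $K\ge3$ classes with $n$ samples each. Let $N=Kn$, let $d\ge K$ be the feature dimension, and fix the weight decay $\lambda>0$. Let $Y\in\mathbb R^{K\times N}$ be the one-hot label matrix, and put
$$P=I_K-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad V=PY/\sqrt n .$$
Thus $VV^\top=P$ and $V\mathbf 1=0$.

### 2.1 Training Losses

All losses $L(z,k)$ are smooth, invariant under relabeling the classes, and invariant under $z\mapsto z+c\mathbf 1$. At NC, the logits of class $k$ are $mPe_k$, where $m$ is the *margin*. By symmetry,
$$\nabla L(mPe_k,k)=-g(m)Pe_k .$$
The Hessian at this point has eigenvalue $r(m)=-g'(m)$ on $Pe_k$, and a single eigenvalue $\tau(m)$ on $\{z:z_k=0,\ \mathbf 1^\top z=0\}$.

Write $q=1/(e^m+K-1)$ and $p=e^mq$. LS with smoothing parameter $\alpha$ has
$$g=Kq-\alpha,\qquad r=Kpq,\qquad \tau=q, \tag{1}$$
and CE is the case $\alpha=0$. FL is $-(1-p_k)^\gamma\log p_k$, where $p_k$ is the softmax probability of the label and $\gamma\ge0$.

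The loss $L$ *at temperature* $T$ is $L^T(z,k)=T\,L(z/T,k)$. Its three functions are $g(m/T)$, $r(m/T)/T$ and $\tau(m/T)/T$.

### 2.2 The Unconstrained Feature Model with a Loss Schedule

A *schedule* is a piecewise constant map $t\mapsto L_t$ into a finite family $\mathcal F$ of losses. We run gradient flow in $(W,H,b)\in\mathbb R^{K\times d}\times\mathbb R^{d\times N}\times\mathbb R^K$ on
$$\frac1{\sqrt n}\sum_{k,i}L_t(Wh_{k,i}+b,k)+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2+\|b\|^2\big).$$
This is $K\sqrt n$ times the objective of [1] with all three penalties equal to $\lambda/(K\sqrt n)$. If $G$ has columns $n^{-1/2}\nabla L_t(Wh_{k,i}+b,k)$, the flow is
$$\dot W=-GH^\top-\lambda W,\qquad \dot H=-W^\top G-\lambda H,\qquad \dot b=-G\mathbf 1-\lambda b. \tag{2}$$

Put $U=\begin{pmatrix}W\\H^\top\end{pmatrix}$, $X=UU^\top$ and $\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Since $WH$ is a block of $X$, the pair $(X,b)$ obeys a closed system that does not depend on $d$:
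$$\dot X=-\widehat GX-X\widehat G-2\lambda X,\qquad \dot b=-G\mathbf 1-\lambda b. \tag{3}$$

The matrix $\widehat V$ has eigenvalues $0,\pm1$. Let $\Pi=(\widehat V^2+\widehat V)/2$ be the projection onto its $+1$ eigenspace. The NC configuration with margin $m$ has $b=0$ and Gram matrix
$$X_m=2\sqrt n\,m\,\Pi=\sqrt n\,m\begin{pmatrix}P&V\\V^\top&V^\top V\end{pmatrix}.$$
There $G=-g(m)V$. Hence the ray of NC configurations is invariant under every schedule, and on it
$$\dot m=2m\,(g(m)-\lambda). \tag{4}$$
Here and below, $g,r,\tau$ refer to the current loss.

## 3 Understanding Loss Schedules Through the Unconstrained Feature Model

### 3.1 An Interchangeability Property

A finite family $\mathcal F$ is *admissible* if two conditions hold:

- For each $L\in\mathcal F$ there is an *optimal margin* $m_L>0$, with $g_L>\lambda$ on $[0,m_L)$ and $g_L<\lambda$ on $(m_L,\infty)$.
- All $r_L$ and $\tau_L$ are positive on $\mathcal I=[\min_L m_L,\max_L m_L]$.

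The interval $\mathcal I$ is then forward invariant under (4).

A loss is *regular* if it is nonnegative, its Hessian is everywhere positive definite on $\mathbf 1^\perp$, and $g(0)>\lambda$. Every finite family of regular losses is admissible. Regular losses have the contrastive property of [1], by averaging over permutations of the off-target logits. LS and CE are regular, at any temperature, when $\alpha+\lambda<1$.

Let $\Sigma_W$ be the within-class covariance and $\bar H$ the matrix of centered class means. We measure failure to collapse by
$$\Delta=\operatorname{tr}\Sigma_W+\operatorname{dist}(WW^\top,\mathbb R_{\ge0}P)+\operatorname{dist}(W\bar H,\mathbb R_{\ge0}P).$$
This is a continuous function of $X$, and it vanishes on NC configurations of every scale.

**Definition 1.** An admissible family is *interchangeable* if for each $\sigma>0$ there are $C,c>0$ with the following property. Initialize all entries of $W,H,b$ independently from $\mathcal N(0,\sigma^2/d)$. Then with probability at least $1-Ce^{-cd}$, for all schedules simultaneously,
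$$\|X(t)-X_{m(t)}\|+\|b(t)\|\le Ce^{-ct}\qquad(t\ge0) \tag{5}$$
for some solution $m(t)\in\mathcal I$ of (4).

A schedule is *destructive* if there is $\delta>0$ such that $\limsup_{t\to\infty}\Delta(t)\ge\delta$ for every $d\ge K$ and Lebesgue-almost every initialization.

### 3.2 Stability Analysis

Let $u=(\sqrt{2(K-2)},\,1)^\top$, $w=(-\sqrt2,\,\sqrt{K-2})^\top$ and $\eta=(K\sqrt n/m)^{1/2}$. Define
$$Q=\frac m{K-1}\big(r\,uu^\top+\tau\,ww^\top\big),\qquad J=\begin{pmatrix}1&0&0\\0&1&\eta\end{pmatrix},\qquad E=\operatorname{diag}(0,1,1).$$
Along a solution of (4), consider
$$\dot x=-Mx,\qquad M=gE+J^\top QJ. \tag{6}$$
Relative to the size of the simplex, $x_1$ measures the inequality of the class norms, $x_2$ the global feature mean, and $x_3$ the bias.

**Theorem 1 (Reduction).** *Let $\mathcal F$ be admissible.*

*(a) Suppose the propagator of (6) satisfies $\|\Phi(t,s)\|\le Ce^{-c(t-s)}$ for $t\ge s$, uniformly over schedules and solutions $m(t)\in\mathcal I$. Then $\mathcal F$ is interchangeable.*

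*(b) For a periodic schedule, (4) has a unique periodic solution in $\mathcal I$. Let $\varrho$ be the spectral radius of the one-period propagator of (6) along it. If $\varrho<1$, then (5) holds for this schedule with probability at least $1-Ce^{-cd}$. If $\varrho>1$ and the losses are regular, the schedule is destructive.*

The proof is in Appendix A. Every other perturbation obeys a scalar equation, in which an expansion and a contraction of the simplex cancel. The matrices in (6) do not commute, so this cancellation can fail.

**Theorem 2 (Interchangeable Families).**

*(a) An admissible family with $g_L>0$ on $\mathcal I$ for every $L$ is interchangeable. This includes families whose optimal margins coincide.*

*(b) Every finite family of CE and LS losses at temperature $1$, each with $\alpha+\lambda<1$, is interchangeable. Focal losses may be added, provided every member of the family has $g(\bar m)\ge\lambda$ at the margin $\bar m$ where $p=0.7$.*

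*(c) If the bias is removed and the features are centered before the classifier, every admissible family is interchangeable.*

Part (b) does not follow from (a): LS has $g=\lambda-\alpha$ at the CE optimum, which is negative when $\alpha>\lambda$. Appendix B constructs a Lyapunov function that depends on the scale. The next theorem shows that the common temperature matters.

**Theorem 3 (Characterization).** *Let $\lambda<1$, and let $L$ be a regular loss with bounded gradient.*

*(a) If $L$ does not attain its infimum, then $L$ and CE at any finitely many temperatures form an interchangeable family.*

*(b) If $L$ attains its infimum, then for arbitrarily large $T$ some periodic schedule of $L$, $\mathrm{CE}$ and $\mathrm{CE}^T$ is destructive.*

For LS, two losses suffice, and each may be trained almost to its optimal margin before the switch.

**Corollary 1 (Destructive Schedules with LS).** *Let $\alpha>0$ and $\alpha+\lambda<1$. For arbitrarily large $T$, some periodic alternation of LS and $\mathrm{CE}^T$ is destructive. It can be chosen so that the periodic margin ends each phase within any prescribed relative error of the optimal margin of that phase.*

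The mechanism has three steps. While $\mathrm{CE}^T$ expands the simplex, it converts unequal class norms into a global feature mean. LS then shrinks the simplex, but the mean feels only weight decay, so its relative size grows. Near the LS optimum, the mean is converted back into unequal class norms, now amplified. Appendix C gives the proof.

These schedules change the scale by a large factor. For general losses that is unnecessary, so the last assertion of Theorem 2(a) is sharp.

**Theorem 4 (Arbitrarily Small Mismatch).** *For every $R>1$ there are two regular quadratic losses, with optimal margins in ratio $R$, whose alternation with suitable equal phase lengths is destructive.*

## 4 Conclusion

Losses with the same optimal geometry and benign landscapes need not be interchangeable. CE and LS are interchangeable at a common temperature, and can fail to be at different temperatures. The instability passes through the global feature mean and the bias, and disappears when both are removed.

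**Scope.** The results concern gradient flow with unconstrained features, and we report no experiments. The destructive schedules are constructed for the purpose, and we do not estimate the smallest temperature that allows one. The mean squared error is not shift invariant and is not covered.

# Appendices

**Organization and basic facts.** Appendices A–D prove Theorems 1–4 in order. Corollary 1 is proved with Theorem 3. We use two standard facts.

**Fact 1 (Stability by linearization).** Suppose the linearization along a solution has propagator bounded by $Ce^{-c(t-s)}$, and the remainder is uniformly quadratic. Then all sufficiently close solutions converge to it exponentially. The radius and rates depend only on these bounds. This follows from Duhamel's formula and Gronwall's inequality.

**Fact 2 (Center-stable manifold [15, Theorem III.7]).** A fixed point of a smooth local diffeomorphism has a neighborhood $\mathcal U$ such that all points whose forward orbits stay in $\mathcal U$ lie in a $C^1$ embedded disc through the fixed point. The disc is tangent there to the sum of the generalized eigenspaces with eigenvalues of modulus at most one.

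## A Proof of Theorem 1

### A.1 Main Proof

**Stable cases.** On $\mathcal I$, equation (4) contracts $\log m$ at a uniform rate, because $r>0$. So any two solutions in $\mathcal I$ approach each other exponentially, and a periodic schedule has exactly one periodic solution in $\mathcal I$. Let $m(t)$ be this solution in case (b), and any solution in $\mathcal I$ in case (a).

By Lemma 1 and Fact 1, there is $\varepsilon>0$ such that any solution of (3) that comes within $\varepsilon$ of $(X_{m(t)},0)$ converges to it exponentially. By Lemma 2, the solution from $(\sigma^2I,0)$ is within $\varepsilon/2$ at a fixed time. By Gronwall's inequality, every solution starting in a fixed neighborhood of $(\sigma^2I,0)$ is within $\varepsilon$ at that time. In case (a), none of these choices depends on the schedule.

Bernstein's inequality for the entries of $X(0)$, with the Gaussian tail bound for $b(0)$, shows that this neighborhood has probability at least $1-Ce^{-cd}$.

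**Unstable case.** Let $\ell$ be the period and $m^\circ$ the periodic margin at time $0$. We show that, for sufficiently small neighborhoods of $(0,0)$ and $(X_{m^\circ},0)$, the samples $(X(j\ell),b(j\ell))$ eventually stay in either one only for a null set of initializations. Lemma 3 then supplies $\delta$.

The period map of (2) is a local diffeomorphism, so preimages of null sets are null. As in [16], it therefore suffices to treat orbits that stay in the neighborhood from the start.

At the origin, the derivative of the period map of (2) has the eigenvalue $\exp\int_0^\ell(g(0)-\lambda)\,dt>1$. The disc of Fact 2 is therefore null.

At $(X_{m^\circ},0)$, apply Fact 2 to the period map of (3). Since $\varrho>1$, Lemma 1 gives a vector
$$\xi=(\widehat{G'}X_{m^\circ}+X_{m^\circ}\widehat{G'},\ \delta b)$$
that is not tangent to the disc. Locally, the disc lies in the zero set of a $C^1$ function $\psi$ with $d\psi(\xi)\neq0$.

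Let $\pi(U,b)=(UU^\top,b)$. At every point of the fiber over $(X_{m^\circ},0)$ we have $d\pi(\widehat{G'}U,\delta b)=\xi$. Since $\pi$ is proper, $d(\psi\circ\pi)\ne0$ on the preimage of a small neighborhood. The zero set of $\psi\circ\pi$ in that preimage is null, as required.

This gives a $\delta$ for each $d$. For all $d\ge K+N$, the image of Lebesgue measure under $U\mapsto UU^\top$ has the same null sets, because the Wishart density is positive on the positive definite cone. Since (3) does not depend on $d$, one $\delta$ serves all these widths. Take the minimum with the finitely many remaining values. ∎

### A.2 Supporting Lemmas

**Lemma 1.** *Linearize (3) along $(X_{m(t)},0)$, where $m(t)\in\mathcal I$. After rescaling by powers of $m$, the linearization contains $K-1$ invariant copies of (6). They consist of vectors $(\widehat{G'}X_m+X_m\widehat{G'},\delta b)$ with $G'\in\mathbb R^{K\times N}$. Uniform exponential stability of (6) implies that of the whole linearization.*

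*Proof.* Put $s^2=\sqrt n\,m$, so that $\dot s=(g-\lambda)s$ and $\eta=\sqrt N/s$. With $\delta X=s^2\Xi$ and $\delta b=s\beta$, the linearization is
$$\dot\Xi=-g\Lambda\Xi-2(\widehat{\delta G}\,\Pi+\Pi\,\widehat{\delta G}),\qquad \dot\beta=-g\beta-\eta\,\delta G\mathbf 1/\sqrt N, \tag{7}$$
where $\Lambda\Xi=2\Xi-\widehat V\Xi-\Xi\widehat V$ and $\mathbf 1^\top\delta G=0$. By (4),
$$\int_{t_0}^{t}g=\lambda(t-t_0)+\tfrac12\log\frac{m(t)}{m(t_0)}\ge\lambda(t-t_0)-C. \tag{8}$$

*Step 1: an invariant subspace.* Let $D=PDP$, let $R=PR(I-V^\top V)$, and write $D_s=(D+D^\top)/2$. Let $\mathcal S$ be the space of all matrices
$$\Xi(D,R)=\begin{pmatrix}D_s&DV+R\\ (DV+R)^\top&V^\top D_sV+V^\top R+R^\top V\end{pmatrix}.$$
Block multiplication gives, whenever $\mathbf 1^\top G'=0$,
$$\Lambda\,\Xi(D,R)=\Xi(D-D^\top,R),\qquad 2(\widehat{G'}\Pi+\Pi\widehat{G'})=\Xi\big(2G'V^\top,\ G'(I-V^\top V)\big).$$
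Taking $G'=DV/2+R$ shows that every element of $\mathcal S$ has the form stated in the lemma.

The operator $\Lambda$ is self-adjoint with eigenvalues in $\{0,1,2,3,4\}$. Its kernel is $\{\Xi=\Pi\Xi\Pi\}=\{\Xi(D,0):D=D^\top\}$, which lies in $\mathcal S$. So the component of $\Xi$ in $\mathcal S^\perp$ solves $\dot\Xi=-g\Lambda\Xi$ and decays exponentially, by (8). The same holds for $\mathbf 1^\top\beta$. The system is triangular with bounded coefficients, so it remains to study $\mathcal S\times\mathbf 1^\perp$. There
$$\dot D=-g(D-D^\top)-2\,\delta G\,V^\top,\qquad \dot R=-gR-\delta G\,(I-V^\top V). \tag{9}$$

*Step 2: decomposition.* Write $R=R_0+\mu\mathbf 1^\top/\sqrt N$, where $R_0$ has zero sum within each class. Then
$$\delta G=m\,\mathcal H\big(DV+R_0+(\mu+\eta\beta)\mathbf 1^\top/\sqrt N\big),$$
where $\mathcal H$ applies $\tau P+(r-\tau)\frac K{K-1}Pe_ke_k^\top P$ to each column of class $k$. The following components obey scalar equations.

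| Component | Decay rate |
|---|---|
| $R_0$, in either eigenspace of $\mathcal H$ | $g+mr$ or $g+m\tau$ |
| $D$ antisymmetric | $2g+2m\tau$ |
| $D$ symmetric with zero diagonal | $2m\tau$ |
| $D\in\mathbb RP$ | $2mr$ |

All of them decay uniformly, by (8) and admissibility.

What remains is $\mu$, $\beta$, and the matrices $D=P\operatorname{diag}(v)P$ with $v\perp\mathbf 1$. For a unit vector $v\perp\mathbf 1$, set
$$F_1=\sqrt{\tfrac K{K-2}}\,P\operatorname{diag}(v)P,\qquad F_2=v\mathbf 1^\top/\sqrt K.$$
Their diagonals are $\sqrt{(K-2)/K}\,v$ and $v/\sqrt K$, and
$$P\operatorname{diag}(v)=\sqrt{(K-2)/K}\,F_1+F_2/\sqrt K.$$
Hence $\mathcal H$ acts in the basis $F_1Y/\sqrt n$, $F_2Y/\sqrt n$ by the matrix
$$\tau I+(r-\tau)\zeta\zeta^\top,\qquad \zeta=(\sqrt{K-2},1)^\top/\sqrt{K-1}.$$
Multiplying this matrix by $m$, and on both sides by $\operatorname{diag}(\sqrt2,1)$, gives $Q$. Substituting $D=\sqrt2x_1F_1$, $\mu=x_2v$ and $\beta=x_3v$ into (7) and (9) therefore gives (6). Finally, let $v$ run over a basis of $\mathbf 1^\perp$. ∎

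**Lemma 2.** *For each $\varepsilon>0$ there is a time $t$ at which the solution of (3) from $(\sigma^2I,0)$ is within $\varepsilon$ of $(X_{m(t)},0)$, for every schedule and every solution $m$ of (4) in $\mathcal I$. The solution from $(\sigma^2I,0)$ is bounded uniformly over schedules.*

*Proof.* Direct substitution shows that the solution is $b=0$ and $X=\sigma^2e^{-2\lambda t}\exp(2\Gamma\widehat V)$, where
$$\dot\Gamma=g(\tilde m),\qquad \Gamma(0)=0,\qquad \tilde m=\sigma^2e^{-2\lambda t}\sinh(2\Gamma)/\sqrt n.$$
We have $\Gamma\ge0$ because $g(0)>0$. Put $m_+=\sigma^2e^{2\Gamma-2\lambda t}/(2\sqrt n)$. Then
$$X=X_{m_+}+O(e^{-2\lambda t}),\qquad 0\le\tilde m\le m_+\le\tilde m+Ce^{-2\lambda t},\qquad \dot m_+=2m_+(g(\tilde m)-\lambda).$$
So $m_+$ increases below $\min\mathcal I$ and decreases above $\max\mathcal I+C$. It therefore stays in a fixed compact subset of $(0,\infty)$.

Fix $\varepsilon'>0$. Once $Ce^{-2\lambda t}<\varepsilon'/2$, the variable $m_+$ moves toward $\mathcal I$ at a speed bounded below whenever its distance from $\mathcal I$ is at least $\varepsilon'$. At some time independent of the schedule, $X$ is thus within $O(\varepsilon')$ of an NC configuration with margin in $\mathcal I$.

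Choose a further waiting time after which any two NC solutions with margins in $\mathcal I$ are $\varepsilon/2$-close. Then choose $\varepsilon'$ so small that the $O(\varepsilon')$ error stays below $\varepsilon/2$ during that time. ∎

**Lemma 3.** *Consider a schedule of regular losses with period $\ell$. For any neighborhoods of $(0,0)$ and $(X_{m^\circ},0)$, there is $\delta>0$ such that $\limsup\Delta<\delta$ forces $(X(j\ell),b(j\ell))$ to stay in one of them for all large $j$.*

*Proof. Step 1: compactness.* Let $\mathcal E=\frac12\operatorname{tr}X+\|b\|^2$. Convexity and nonnegativity give $-\langle\nabla L(z),z\rangle\le L(0)$. Hence
$$\dot{\mathcal E}=-2\langle G,WH+b\mathbf 1^\top\rangle-2\lambda\mathcal E\le C-2\lambda\mathcal E.$$
In particular, solutions exist for all positive times. Also, $W^\top W-HH^\top$ is $e^{-2\lambda t}$ times its initial value, and its norm is a continuous function of $X$.

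Let $\mathcal A$ be the set of solutions of (3) on all of $\mathbb R$ with $X\succeq0$, $\mathcal E\le C/(2\lambda)$ and $W^\top W=HH^\top$. It is compact under locally uniform convergence. It contains every subsequential limit, as $j\to\infty$, of the shifts of a trajectory by $j\ell$.

*Step 2: solutions in $\mathcal A$ with $\Delta\equiv0$ lie on the NC ray.* Lift such a solution to (2) by solving $\dot U=-(\widehat G+\lambda I)U$. At each time,
$$H=\bar HY+h_G\mathbf 1^\top,\qquad WW^\top=aP,\qquad W\bar H=mP,$$
with $a,m\ge0$, where $h_G$ is the global feature mean. Moreover,
$$W^\top W=HH^\top=n\bar H\bar H^\top+Nh_Gh_G^\top.$$

Suppose $U\neq0$. This then holds at all times, and $a>0$. The columns of $\bar H$ lie in the row space of $W$, so $\bar H=(m/a)W^\top$ and
$$(1-nm^2/a^2)\,W^\top W=Nh_Gh_G^\top.$$
Since $W$ has rank $K-1\ge2$, both sides vanish. So $h_G=0$ and $X=X_m$. Now $\dot h_G=0$ gives $W^\top G\mathbf 1=0$, hence $G\mathbf 1=0$ and $\dot b=-\lambda b$.

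If instead $U=0$, then $\frac d{dt}\|b\|^2\le-2\lambda\|b\|^2$, because $\sum_kL(b,k)$ is convex and stationary at $0$. In both cases, boundedness on $\mathbb R$ forces $b=0$.

*Step 3: conclusion.* Fix $\varepsilon>0$. By Steps 1 and 2, if $\delta$ is small, the samples are eventually within $\varepsilon$ of points $(X_{m_j},0)$ with $m_j$ in a fixed interval $[0,B]$. Let $\Psi$ be the period map of (4). Then $m_{j+1}=\Psi(m_j)+O(\varepsilon)$.

The map $\Psi$ is increasing. Since $r>0$ everywhere, $\Psi(m)$ lies strictly between $m$ and $m^\circ$ for $0<m\ne m^\circ$, and $0<\Psi'(m^\circ)<1$. So for small $\varepsilon'>0$ we have $\Psi(\varepsilon')>\varepsilon'$, and there is $c'<1$ with
$$|\Psi(m)-m^\circ|\le c'|m-m^\circ|\quad\text{on }[\varepsilon',B].$$
Take $\varepsilon$ sufficiently small given $\varepsilon'$. Then either $m_j<\varepsilon'$ for all large $j$, or $m_j$ enters $[\varepsilon',B]$, stays there, and eventually satisfies $|m_j-m^\circ|<\varepsilon'$. ∎

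## B Proof of Theorem 2

**(a)** We have $x^\top Mx=g(x_2^2+x_3^2)+(Jx)^\top Q(Jx)$. This form is uniformly positive definite on $\mathcal I$, so Theorem 1(a) applies. If $\mathcal I$ is a point, then $g=\lambda>0$ there.

**(b)** We first treat FL. Its gradient is $\chi(p_k)$ times that of CE, where
$$\chi(p)=(1-p)^\gamma-\gamma p(1-p)^{\gamma-1}\log p.$$
So $g=Kq\chi$ and $\tau=q\chi$. As computed in [1],
$$-\chi'(p)\ge\gamma(1-p)^{\gamma-2}\big(\log p+2(1-p)\big)\ge0\qquad(0.21\le p<1).$$
Hence $r\ge Kp\tau>0$ in this range.

Also $(1-p)^\gamma\le\chi\le(1+\gamma)(1-p)^\gamma$ and $0.79^{\gamma+1}>(1+\gamma)0.3^{\gamma+1}$. So $g(m)>g(\bar m)\ge\lambda$ whenever $p<0.21$. Since $g\to0$ at infinity, the family is admissible.

Let $m_c>1$ solve $m\,p(m)=1$. Since $0.7\,\bar m\ge0.7\log(14/3)>1$, a family containing FL has $\mathcal I\subset[\bar m,\infty)\subset(m_c,\infty)$. In all cases, every member satisfies
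$$g\le K\tau,\qquad r\ge Kp\tau\qquad\text{on }\mathcal I. \tag{10}$$

We claim that
$$\mathcal V=\max(m,m_c)\,x_1^2+m\,(x_2^2+x_3^2)$$
decays exponentially along (4) and (6). Put $y=x_2+\eta x_3$.

*Case $m\ge m_c$.* Here
$$\tfrac12\dot{\mathcal V}=-\lambda\mathcal V-m\big[(Q_{11}-g)x_1^2+2Q_{12}x_1y+Q_{22}y^2\big].$$
The bracket is nonnegative if $\det Q/Q_{22}\ge g$. Using $m\ge1$, $mp\ge1$ and (10),
$$2m(K-1)r=mKr+m(K-2)r\ge Kr+K(K-2)\tau.$$
Therefore
$$\frac{\det Q}{Q_{22}}=\frac{2m(K-1)r\tau}{r+(K-2)\tau}\ge K\tau\ge g.$$

*Case $m\le m_c$.* Only CE and LS occur, and
$$\tfrac12\dot{\mathcal V}=-\lambda m(x_2^2+x_3^2)-\big[m_cQ_{11}x_1^2+(m_c+m)Q_{12}x_1y+mQ_{22}y^2\big].$$
By (1),
$$\frac{Q_{12}^2}{Q_{11}Q_{22}}=\frac{(K-2)(Kp-1)^2}{((K-2)Kp+1)(Kp+K-2)}<\frac{Kp-1}{K-1}=(e^m-1)q\le mp\le\frac m{m_c}\le\frac{4mm_c}{(m+m_c)^2}.$$
So the bracket is positive definite, uniformly on the compact set $\mathcal I\cap(0,m_c]$.

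On $\{t:m(t)=m_c\}$ we have $\dot m=0$ almost everywhere, so the two formulas agree there. Thus $\dot{\mathcal V}\le-c\mathcal V$ almost everywhere. Since $\mathcal V$ is comparable to $\|x\|^2$ on $\mathcal I$, Theorem 1(a) applies.

**(c)** The logits are now $W(H-h_G\mathbf 1^\top)$, and $G$ is replaced by $G(I-\mathbf 1\mathbf 1^\top/N)$. Since $V\mathbf 1=0$, equation (4) and Lemma 2 are unchanged. In Lemma 1, $\beta$ is absent, $\mu$ does not enter $\delta G$, and $\delta G\mathbf 1=0$. So (6) becomes
$$\dot x_1=-Q_{11}x_1,\qquad \dot x_2=-gx_2.$$
This is uniformly exponentially stable by (8), and the proof of Theorem 1(a) applies. ∎

## C Proof of Theorem 3 and Corollary 1

### C.1 Main Proof

A minimizer of $L(\cdot,k)$ is unique up to shifts, so by symmetry it can be taken on $\mathbb RPe_k$. Thus $L$ attains its infimum exactly when $g_L$ has a zero. If it has none, then $g_L>0$, and Theorem 2(a) proves (a).

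Otherwise $g_L$ decreases to a finite limit $-\alpha<0$. For LS, $\alpha$ is the smoothing parameter. Set $\kappa=\alpha/(\alpha+\lambda)<1$. Let $L'=\mathrm{CE}$ for Theorem 3, and $L'=L=\mathrm{LS}$ for Corollary 1. Fix $m_0>m_{L'}$ large enough for Lemma 5.

For a large number $m_2$, consider this cycle:

1. $\mathrm{CE}^T$ raises the margin from $m_1$ to $m_2$. Here $T=m_2/\theta$, with $\theta\in(0,m_{\mathrm{CE}})$ fixed.
2. $L$ lowers the margin from $m_2$ to $m_0$.
3. $L'$ runs for a fixed time $t'$. We define $m_1$ as the margin it reaches.

By construction, this is a periodic solution of (4). Let $\Phi_1,\Phi_2,\Phi_3(t')$ be the three propagators of (6). As $m_2\to\infty$, Lemmas 4 and 5 give
$$\operatorname{tr}(\Phi_3\Phi_2\Phi_1)=e_1^\top\Phi_3(t')\,\Phi_2\,v(\theta)+O\big(m_2^{(\kappa-1)/2}\big).$$

By Lemma 4, choose $\theta_1,\theta_2$ such that the $v(\theta_j)$ span $\mathbb R^2\times\{0\}$. By Lemma 6, choose $t_1',t_2',t_3'$ such that the rows $e_1^\top\Phi_3(t_i')$ are independent. The matrix $\Phi_2$ does not depend on these choices, so
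$$\max_{i,j}\big|e_1^\top\Phi_3(t_i')\,\Phi_2\,v(\theta_j)\big|\ge c\,\|\Phi_2e_2\|\longrightarrow\infty.$$
For each large $m_2$, one of these six cycles therefore has a trace of modulus greater than $3$. It has $\varrho>1$, and is destructive by Theorem 1(b).

For LS, phases 2 and 3 merge into one. Lemmas 4 and 6 allow the $\theta_j$ to be arbitrarily close to $m_{\mathrm{CE}}$ and the $t_i'$ to be arbitrarily large. This proves Corollary 1. ∎

### C.2 Supporting Lemmas

For CE and LS at any positive margin, (1) gives
$$Q_{12}=\frac{m\sqrt{2(K-2)}}{K-1}\,q\,(Kp-1)>0. \tag{11}$$

**Lemma 4 (Expansion).** *For fixed $m_1$ and $\theta$, we have $\Phi_1=v(\theta)e_1^\top+O(T^{-1/2})$, where $v(\theta)$ does not depend on $m_1$. As $\theta$ ranges over any open subinterval of $(0,m_{\mathrm{CE}})$, the vectors $v(\theta)$ span $\mathbb R^2\times\{0\}$.*

*Proof.* Let the phase occupy $[t_0,0]$. The rescaled margin $\vartheta=m/T$ solves (4) for CE, with $\vartheta(0)=\theta$ and $\vartheta(t_0)=m_1/T$. Extend it to $(-\infty,0]$. There $\dot\vartheta/\vartheta$ is bounded below by a positive constant.

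The quantities $g$ and $Q$ depend only on $\vartheta$, and $Q=O(\vartheta)$. On $[t_0,0]$, $\eta$ is bounded and is $O((T\vartheta)^{-1/2})$. Let $M^0$ be $M$ with $\eta$ replaced by $0$, and let $\Phi^0$ be its propagator. Then
$$\int_{t_0}^0\|M-M^0\|\,dt\le C\int_{t_0}^0\sqrt{\vartheta/T}\,dt=O(T^{-1/2}).$$
Both matrices are positive semidefinite, so both propagators are contractions. Hence $\Phi_1=\Phi^0(0,t_0)+O(T^{-1/2})$.

Since $\|M^0e_1\|=O(\vartheta)$, the column $\Phi^0(0,t_0)e_1$ converges as $t_0\to-\infty$ to some $v(\theta)\in\mathbb R^2\times\{0\}$, with error $O(1/T)$.

For the other columns, (4) gives $\exp(-\int_{t_0}^tg)\le(\vartheta(t_0)/\vartheta(t))^{1/2}$. Duhamel's formula around $gE$ then gives, for $j=2,3$,
$$\|\Phi^0(0,t_0)e_j\|\le\sqrt{\vartheta(t_0)/\theta}+C\int_{t_0}^0\sqrt{\vartheta(t_0)\vartheta(t)}\,dt=O(T^{-1/2}).$$

Finally, $v(\vartheta(t))$ is an analytic solution of $\dot x=-M^0x$ that tends to $e_1$ as $t\to-\infty$. If it stayed in a line through the origin on an interval, it would stay in $\mathbb Re_1$ for all time. This contradicts (11). ∎

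**Lemma 5 (Contraction).** *If $m_0$ is fixed and large enough, then $\|\Phi_2\|\le(m_2/m_0)^{\kappa/2}$, and $\|\Phi_2e_2\|\to\infty$ as $m_2\to\infty$.*

*Proof.* Start the phase at time $0$. For large $m_0$, we have $a:=-g\in[\alpha/2,\alpha]$ and $\eta\le1$ throughout. Moreover,
$$\dot m=-2(a+\lambda)m,\qquad \dot\eta=(a+\lambda)\eta,\qquad a\le\kappa(a+\lambda).$$
The upper bound follows from $M\succeq-aI$. For the lower bound we have no control on the size of $\tau$, so we first make the direction in which it acts constant.

*Step 1: change of variables.* Let $\omega=(\sqrt{K-2},\sqrt2)^\top/\sqrt K$ and $\nu=(-\omega_2,\omega_1)^\top=w/\sqrt K$. Choose rotations $\mathcal O(\eta)$, smooth in $\eta\in[0,1]$ with $\mathcal O(0)=I$, that send $J^\top w$ to a positive multiple of $(\nu,0)$. Put
$$z=\operatorname{diag}(1,1,\eta^{-\kappa})\,\mathcal O(\eta)\,x.$$
Then $\dot z=(A+B)z$, where
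$$A=\begin{pmatrix}A_0&0\\0&a-\kappa(a+\lambda)\end{pmatrix},\qquad A_0=a\operatorname{diag}(0,1)-\rho\,\nu\nu^\top,\qquad \rho=\frac{m\tau\|J^\top w\|^2}{K-1}.$$
The matrix $B$ is the conjugate, by $\operatorname{diag}(1,1,\eta^{-\kappa})$, of
$$a(\mathcal OE\mathcal O^\top-E)+\dot\eta\,\mathcal O'\mathcal O^\top-\frac{mr}{K-1}(\mathcal OJ^\top u)(\mathcal OJ^\top u)^\top.$$
This last matrix is $O(\eta+mr)$, and its third row is $O(\eta+\eta mr)$. So $\|B\|\le C(\eta^{1-\kappa}+mr)$. Changing variables to $\eta$ and $m$ in the two terms gives
$$\int\|B\|\,dt\le\varepsilon:=C'\big(\eta(m_0)^{1-\kappa}+g(m_0)+\alpha\big).$$
The bound is uniform in $m_2$, and $\varepsilon\to0$ as $m_0\to\infty$.

*Step 2: the system $\dot y=A_0y$.* Let $\mathcal C=\{y:y_1\ge0,\ \nu\cdot y\ge0\}$, the cone spanned by $e_2$ and $\omega$. It is invariant, because
$$\dot y_1=\rho\,\omega_2\,(\nu\cdot y),\qquad \tfrac d{dt}(\nu\cdot y)=a\omega_2y_1+(a-\rho)(\nu\cdot y).$$
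Any two vectors in $\mathcal C$ make an angle with cosine at least $\omega_2$.

Let $y^*$ be the solution starting at $e_2$, and put $\varphi=\omega\cdot y^*$. Then
$$\dot\varphi=a\omega_2y_2^*\ge a\omega_2^2\,\varphi. \tag{12}$$

The propagator $\Theta(t,s)$ of $A_0$ has nonnegative entries, since the off-diagonal entries of $A_0$ are nonnegative. As $A_0$ is symmetric, $\Theta^\top$ is the propagator of a system of the same form, with the coefficients taken in reverse order. So $\Theta(t,s)^\top\omega\in\mathcal C$, and
$$\varphi(t)=\big(\Theta(t,s)^\top\omega\big)\cdot y^*(s)\ge\omega_2\,\|\Theta(t,s)^\top\omega\|\,\varphi(s).$$
Both entries of $\omega$ are positive, so $\|\Theta(t,s)\|\le C_K\,\varphi(t)/\varphi(s)$. The last diagonal entry of $A$ is nonpositive and $\varphi$ is increasing. Hence the propagator of $A$ obeys the same bound.

*Step 3: perturbation.* If $x(0)=e_2$, then $z(0)=e_2+O(\varepsilon)$. Duhamel's formula and Gronwall's inequality, applied to $\|z\|/\varphi$, give
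$$\|z(t)-(y^*(t),0)\|\le C\varepsilon\,\varphi(t).$$
Fix $m_0$ so that $C\varepsilon\le1/2$. Then $\|x\|\ge\omega\cdot(z_1,z_2)\ge\varphi/2$. The duration of the phase tends to infinity with $m_2$, so (12) finishes the proof. ∎

**Lemma 6 (Conversion).** *As $t'$ ranges over any open interval of positive times, the rows $e_1^\top\Phi_3(t')$ span $\mathbb R^3$.*

*Proof.* Otherwise some nonzero solution of (6) has $x_1=0$ on that interval. By (11), $x_2+\eta x_3=0$ there too. Then $(\dot x_2,\dot x_3)=-g(x_2,x_3)$, so $(x_2,x_3)$ has constant direction. But $\eta$ is strictly increasing, because $m_0>m_{L'}$. Hence $x_2=x_3=0$, a contradiction. ∎

## D Proof of Theorem 4

Let $P_k$ be the orthogonal projection onto $\mathbb RPe_k$. Put $\theta_1=1$ and $\theta_2=R$. For $c>0$ and $i=1,2$, define
$$L_i(z,k)=\frac c2\big\|P_kz-(\theta_i+\lambda/c)Pe_k\big\|^2+\frac12\big\|(P-P_k)z\big\|^2.$$
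These losses are regular, with $g=\lambda+c(\theta_i-m)$, $r=c$ and $\tau=1$. The optimal margins of $L_1^T$ and $L_2^T$ are $T$ and $RT$. Alternate these two losses with phase length $1/c$.

Use the time variable $ct$. Then $\vartheta=m/T$ solves $\dot\vartheta=2\vartheta(\theta_i-\vartheta)$. Its periodic solution is nonconstant and does not depend on $c$ or $T$. As $c,T\to\infty$, the coefficient matrix $M/c$ of (6) converges uniformly to
$$\frac{\dot\vartheta}{2\vartheta}E+\rho\begin{pmatrix}uu^\top&0\\0&0\end{pmatrix},\qquad \rho=\frac{\vartheta}{K-1}.$$
In the limit, $y_1=u_1x_1$ and $y_2=-x_2$ satisfy
$$\dot y_1=\rho u_1^2(y_2-y_1),\qquad \dot y_2=\rho(y_1-y_2)-\frac{\dot\vartheta}{2\vartheta}y_2.$$

This is a two-patch dispersal system, to which we apply the logarithmic averaging argument known for such systems (cf. [14, 17]). Its one-period propagator has positive entries. By Perron's theorem, some positive solution is multiplied by a factor $\varrho_0>0$ over each period. Along this solution,
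$$\frac d{dt}\Big(u_1^{-2}\log y_1+\log y_2+\tfrac12\log\vartheta\Big)=\rho\,\frac{(y_1-y_2)^2}{y_1y_2}.$$
The right side is not identically zero, since $y_1\equiv y_2$ would force $\dot\vartheta\equiv0$. Integrating over a period gives $(u_1^{-2}+1)\log\varrho_0>0$.

By continuity of the spectral radius, $\varrho>1$ for all large $c$ and $T$. The schedule is destructive by Theorem 1(b). ∎
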